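\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bigjoin}{\mathop{\bowtie}}

\begin{document}

\title{Trajectory Splicing for Causal Belief Tracking:\\
Completeness Conditions and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal belief tracking (CBT) represents a belief in planning with sensing by
small tables, one for each beam of causally related variables. Bonet and
Geffner stated that CBT is sound, and that it is complete for \emph{causally
decomposable} problems, where any two beams share only memory variables or
are covered by a common beam. We give a short proof by splicing state
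trajectories, under their standing assumptions that the initial situation is
a set of literals and that each non-deterministic effect changes one
variable. The proof also settles in what sense completeness holds. First, in
every causally decomposable problem, the tables kept by CBT yield the exact
belief over each beam after one more join, of the same order of cost as an
update. Second, each table is exact by itself when the covering beams can be
chosen \emph{relevant} to the beams they cover. An example with four state
variables shows that this proviso, which is absent from the conference
statement, cannot be dropped.
\end{abstract}

\section{Introduction}

An agent that plans with sensing must know which states remain possible after
it acts and observes. Computing this set is intractable, but the questions a
planner asks about it can be answered in time and space exponential in a
\emph{width} parameter, both in deterministic problems
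\citep{palacios09,albore09} and in non-deterministic ones \citep{bg12}.
\emph{Causal belief tracking} (CBT), introduced by \citet{bg13}, reduces the
space further. It stores beliefs over small sets of variables called
\emph{beams}, and reconciles them by a join after each step. The main result
about CBT, Theorem~18 of that paper, is that it is always sound and is
complete for \emph{causally decomposable} problems.

The conference paper defers its proofs to a longer version \citep{bg14}.
There, completeness is obtained by an induction that relates joins of local
beliefs to the beliefs of the earlier factored algorithm, whose own
completeness is then needed.\footnote{Our account of the journal version,
here and after Definition~\ref{def:dec}, is from memory and has not been
checked against its text. No proof below depends on it.}
A probabilistic counterpart \citep{bg16} is proved by carrying a product form
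through each action and observation. The underlying idea, that the present
values of the shared variables fix their past, is due to these authors. A
precursor is the filtering of conjunctions in permutation domains
\citep{amir03}.

In this work, we apply that idea once to the whole execution. Each row of a
local belief is the end of some state trajectory. If rows of different beams
agree, their trajectories agree at all times on the shared memory variables,
and can be spliced into one trajectory that explains every observation.
Splicing is the familiar fact that compatible runs of the components of a
synchronous product form a run of the product. The resulting proof needs no
invariant about joins, no rule for exchanging joins with progression, and no
theorem about factored belief tracking.

The statement needs some care. If completeness means that every stored table
is exact, then the conference statement is false as printed, as we show by an
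example. Under the standing assumptions on the language, we prove it in two
forms with a single argument. With the printed hypothesis, the tables of the
unmodified algorithm are \emph{jointly} exact, which suffices to solve belief
tracking for planning. When the covering beams are relevant, each table is
exact.

We review the model and the algorithm first, then state and prove the
theorem, and close with an extension to a weaker notion of memory.

\section{Planning with Sensing}

The model and the language are those of \citet{bg13}.

\subsection{Model}

A \emph{belief} is a set of states, and $b^0\neq\emptyset$ is the initial
belief. An action $a$ takes a state $s$ to some state in $F(a,s)$, after
which an observation $o$ is received. A belief $b$ is then updated to
\begin{equation}
\label{eq:update}
b_a^o=\{s' \mid s'\in F(a,s)\text{ for some }s\in b,
\text{ and $s'$ allows $o$ after $a$}\}.
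\end{equation}
An \emph{execution} $a_0,o_0,\ldots,a_{n-1},o_{n-1}$ generates the beliefs
$b^{i+1}=(b^i)_{a_i}^{o_i}$. It is \emph{possible} if each $a_i$ is
applicable in all states of $b^i$ and no belief is empty. \emph{Belief
tracking for planning} (BTP) asks whether an execution is possible and
whether the goal holds throughout its last belief.

\subsection{Syntax}

In a problem $P$, states are valuations of finitely many \emph{state
variables} with finite domains. Preconditions and goals are sets of literals,
and actions have conditional effects $C\rightarrow E_1|\cdots|E_k$, with body
$C$ and heads $E_j$. There are also \emph{observable} variables, which may be
state variables. An observation $o$ is a partial, possibly empty, valuation
of them. A state \emph{allows} $o$ after $a$ if it satisfies the sensor
formula $W_a(O=x)$ for each literal $O=x$ in $o$.

We keep two standing assumptions of \citet{bg13}: the initial situation is a
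set of literals, and the heads of each non-deterministic effect mention a
single variable. Thus values are chosen variable by variable:
\begin{equation}
\label{eq:product}
\textstyle b^0=\prod_Z I_Z,\qquad F(a,s)=\prod_Z F_Z(a,s).
\end{equation}
Here $I_Z$ is the set of initial values of the state variable $Z$, and
$F_Z(a,s)$ is the non-empty set of values that the effects of $a$ can leave
in $Z$. The latter depends only on $Z$ and on the variables in the bodies of
the effects on $Z$. It is defined whether or not the preconditions hold
in~$s$.\footnote{As usual, effects do not clash when an action is applied. In
other states, $F_Z$ may allow any of the clashing values.}

\section{Causal Belief Tracking}

A variable $Z$ is an \emph{immediate cause} of $X\neq Z$ if $Z$ is in the
body of an effect with $X$ in a head, or in a sensor formula for $X$.

\begin{definition}
\emph{Causal relevance} is the reflexive and transitive closure of the
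immediate cause relation. An observable $O$ is \emph{evidentially relevant}
to each variable that is causally relevant to $O$. \emph{Relevance} is the
transitive closure of the union of causal and evidential relevance.
\end{definition}

The set $T$ of \emph{targets} consists of the precondition, goal, and
observable variables. The \emph{beam} $B(X)$ of a target $X$ is the set of
state variables causally relevant to $X$, and $R(X)$ is the set of those
relevant to $X$. Call a set of state variables \emph{closed} if it contains
the immediate causes of its members. The sets $B(X)$ and $R(X)$ are closed,
and so are unions and intersections of closed sets. If $S$ is closed and
$Z\in S$, then $F_Z(a,s)$ depends only on the values of $s$ on $S$. We use
three facts about targets:
\begin{enumerate}
\item[(R1)] If $Y$ is relevant to $X$, then $B(Y)\subseteq R(X)$, by
transitivity.
\item[(R2)] If an observable $O$ is not relevant to $X$, then
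$B(O)\cap R(X)=\emptyset$, because $O$ is relevant to every member of $B(O)$.
\item[(R3)] If $Y$ is relevant to $X$, then $B(Y)$ is included in $B(X)$ or
in the beam of an observable relevant to $X$. To see this, follow a relevance
chain from $Y$ until it reaches $X$ or is about to take an evidential step.
\end{enumerate}

Beliefs are viewed as tables. We write $\bowtie$ for the natural join, and
$\Pi_S$ for the projection on those columns that lie in $S$. A table $c$ over
a beam $B$ is updated as in the problem projected on $B$. The successors of a
row $r$ are the rows in $\prod_{Z\in B}F_Z(a,r)$, and $c_a^o$ keeps a
successor if, for each literal $O=x$ in $o$, it extends to a state satisfying
$W_a(O=x)$. When $B(O)\subseteq B$, this test just evaluates $W_a(O=x)$.

\begin{definition}
\emph{CBT} starts from $b_X^0=c_X^0=\Pi_{B(X)}b^0$ for each target $X$. At
step $i$ it computes the tables $c_X^{i+1}=(b_X^i)_{a_i}^{o_i}$ and then sets
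\begin{equation}
\label{eq:cbt}
b_X^{i+1}=\Pi_{B(X)}\bigjoin\{c_Y^{i+1}\mid
Y\in T\text{ is relevant to }X\}.
\end{equation}
\end{definition}

Since $X$ is relevant to itself, $b_X^i\subseteq c_X^i$ for all $i$.

A \emph{trajectory} of an execution is a sequence of states $s_0,\ldots,s_n$
with $s_0\in b^0$ and $s_{i+1}\in F(a_i,s_i)$. Only the effects of the
actions matter here. Two trajectories \emph{coincide} on a set of variables
if they give them the same values at all times.

\begin{definition}
A state variable $Z$ is a \emph{memory variable} if any two trajectories of a
possible execution that end with the same value of $Z$ coincide on $Z$.
\end{definition}

\citet{bg13} ask that, given the actions and the initial belief, the value of
$Z$ at any time fix its value at every other time. We require this only of
the final value. Their examples all qualify: static variables, determined
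variables, and variables whose values are permuted by the actions.

\begin{definition}
\label{def:dec}
A target \emph{covers} $X$ and $X'$ if its beam includes $B(X)\cup B(X')$.
A problem is
\begin{enumerate}
\item \emph{causally decomposable} if, for all targets $X$ and $X'$, either
$B(X)\cap B(X')$ contains only memory variables, or some target covers $X$
and $X'$;
\item \emph{locally decomposable} if, for all targets $X$ and observables
$X'$, either $B(X)\cap B(X')$ contains only memory variables, or some target
relevant to $X$ or to $X'$ covers $X$ and $X'$.
\end{enumerate}
\end{definition}

The first condition is Definition~17 of \citet{bg13}. The second is the form
that causal decomposability takes in \citet{bg14}; we rename it to keep the
two apart. It holds in any causally decomposable problem whose covers can be
chosen relevant. Both conditions hold if any two beams are nested or share
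only memory variables.

\begin{theorem}
\label{thm:main}
Let $b$ be the belief after a possible execution in $P$, and let $b_Y$,
$Y\in T$, be the tables computed by CBT. For every target $X$:
\begin{enumerate}
\item[(a)] \emph{(Soundness)} $\Pi_{B(X)}b\subseteq b_X$.
\item[(b)] \emph{(Joint completeness)} If $P$ is causally decomposable, then
\begin{equation}
\label{eq:joint}
\Pi_{B(X)}b=\Pi_{B(X)}\bigjoin\{\Pi_{R(X)}b_Y\mid Y\in T\}.
\end{equation}
\item[(c)] \emph{(Completeness of each table)} If $P$ is locally
decomposable, then $\Pi_{B(X)}b=b_X$.
\end{enumerate}
\end{theorem}

Either (b) or (c) solves BTP, one step at a time. A precondition or goal
literal on $X$ is known iff it holds in every row of $\Pi_{B(X)}b$. The empty
observation is always possible after an applicable action $a$, and a literal
$O=x$ can be added to the last observation iff some row of $\Pi_{B(O)}b$
satisfies $W_a(O=x)$. Moreover, \eqref{eq:joint} is evaluated just like
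\eqref{eq:cbt}, by enumerating valuations of $R(X)$ and looking them up in
the tables. It therefore stays within the time and space bounds of CBT, up to
a polynomial factor.

The conclusion of (c) does not follow from the hypothesis of (b).

\begin{example}
\label{ex:counter}
There are four boolean state variables $p,q,z,g$. Initially only $g=0$ is
known, and the goal is $g=1$. The action \emph{look} has no effects, and
\emph{reset} sets $z=0$. The action \emph{finish} has precondition $q=0$ and
effect $p=0\land q=0\land z=0\rightarrow g=1$. The observable $O_p$ reports
after every action whether $p=z$. The observable $O_q$ reports whether $q=z$
after \emph{look}, and takes an arbitrary value after other actions. The
beams are
\[
B(O_p)=\{p,z\},\quad B(O_q)=\{q,z\},\quad B(q)=\{q\},\quad
B(g)=\{p,q,z,g\}.
\]
As $g$ covers every pair, the problem is causally decomposable. But $g$ is
relevant to no other target.

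Do \emph{look} and then \emph{reset}, observing $O_p=O_q=1$ both times. The
first step gives $p=q=z$ and the second gives $p=0$, so $q=0$ holds
throughout $b^2$. In CBT, the tables $b_{O_p}^1$ and $b_{O_q}^1$ express
$p=z$ and $q=z$, and $b_q^1$ has both values. Then $c_{O_p}^2$ expresses
$p=z=0$, $c_{O_q}^2$ expresses only $z=0$, and $c_q^2$ has both values. The
join of these three tables leaves $q$ free, so $b_q^2\neq\Pi_{\{q\}}b^2$.
The missing information is in $b_g^2$, where \eqref{eq:joint} finds it.
\end{example}

\section{Splicing Trajectories}

Fix a possible execution of length $n$. A trajectory \emph{fits} an
observable $O$ if $s_{i+1}$ satisfies $W_{a_i}(O=x)$ whenever $O=x$ is in
$o_i$. This depends only on the values that the trajectory gives to $B(O)$.
By \eqref{eq:update}, the belief $b=b^n$ is the set of last states of the
trajectories that fit all observables.

\begin{lemma}
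\label{lem:splice}
Let $S_0,\ldots,S_m$ be closed sets, and let $\rho_0,\ldots,\rho_m$ be
trajectories such that $\rho_j$ and $\rho_k$ coincide on $S_j\cap S_k$ for
all $j,k$. Then some trajectory coincides with $\rho_j$ on $S_j$ for
every~$j$.
\end{lemma}

\begin{proof}
Build $s_0,\ldots,s_n$ in order. A variable in $S_j$ copies its value from
$\rho_j$, which is unambiguous by hypothesis. Any other variable $Z$ takes a
value from $I_Z$ in $s_0$, and from $F_Z(a_i,s_i)$ in $s_{i+1}$. The copied
values lie in these sets too, because $s_i$ agrees with $\rho_j$ on the
closed set $S_j$. By \eqref{eq:product}, the result is a trajectory.
\end{proof}

\begin{lemma}
\label{lem:witness}
For each target $Y$ and each row $r$ of $c_Y^n$, there is a trajectory that
ends with the values $r$ on $B(Y)$ and fits every observable $O$ with
$B(O)\subseteq B(Y)$.
\end{lemma}

\begin{proof}
For $n=0$, extend $r$ to an initial state. For $n>0$, the row $r$ is a
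successor of a row of $b_Y^{n-1}\subseteq c_Y^{n-1}$. By induction, that row
has such a trajectory, ending in a state $s$. Since $B(Y)$ is closed,
\eqref{eq:product} gives a state in $F(a_{n-1},s)$ that equals $r$ on $B(Y)$.
Append it. It satisfies the required sensor formulas because $r$ passed the
test for $o_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take a trajectory $s_0,\ldots,s_n$ that fits all observables. The
restrictions of $s_0$ are in the tables $b_Y^0$. If the restrictions of $s_i$
are in all the tables $b_Y^i$, then those of $s_{i+1}$ are successors that
pass every test. They are thus in all the tables $c_Y^{i+1}$, and so they
survive the joins \eqref{eq:cbt}. This proves (a), and with it the inclusions
$\subseteq$ in (b) and (c).

For the reverse inclusions, let $U=T$ in case (b), and let $U$ be the set of
targets relevant to $X$ in case (c). Let $M_1,\ldots,M_m$ be the distinct
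inclusion-maximal beams of targets in $U$. No target in $U$ covers two of
them, so \emph{any two share only memory variables}. In case (b) this is the
hypothesis. In case (c), one of the two is the beam of an observable in $U$
by (R3), so the hypothesis applies to the pair, and a relevant cover would be
in $U$ by transitivity.

Let $t$ be a row of the join in \eqref{eq:joint} in case (b), or of the join
that defines $b_X^n$ in case (c), where $n=0$ is trivial. Either way, for
each $Y\in U$, the row $t$ agrees on $B(Y)\cap R(X)$ with a row of $c_Y^n$.
We must find a state in $b$ that agrees with $t$ on $B(X)$.

For $j\geq1$, put $S_j=M_j\cap R(X)$. Lemma~\ref{lem:witness} gives a
trajectory $\rho_j$ that ends with the values of $t$ on $S_j$ and fits the
observables whose beams lie in $M_j$. For $j\neq k$, the trajectories
$\rho_j$ and $\rho_k$ end with the same values on $S_j\cap S_k$. These are
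memory variables, so the two coincide there. Let $S_0$ be the union of the
beams of the observables not relevant to $X$. By (R2), it is disjoint from
the other $S_j$. Since $b\neq\emptyset$, some trajectory $\rho_0$ fits all
observables.

Splice $\rho_0,\ldots,\rho_m$ into a trajectory $\rho$ by
Lemma~\ref{lem:splice}. An observable not relevant to $X$ has its beam in
$S_0$. A target relevant to $X$ is in $U$, and by (R1) has its beam in some
$S_j$ with $j\geq1$. Hence $\rho$ fits every observable, so its last state is
in $b$. As $X$ is relevant to itself, that state agrees with $t$ on $B(X)$.
\end{proof}

\section{Extensions}

One may wish to let memory depend on preconditions and on earlier
observations. Call a trajectory \emph{legal} if $s_i\in b^i$ for all $i<n$,
so that it respects every precondition and every observation before the last.
Call $Z$ a \emph{weak memory variable} if any two legal trajectories of a
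possible execution that end with the same value of $Z$ coincide on $Z$. This
includes the backward deterministic variables of \citet{bg16}, whose value at
time $i$ is fixed by the next value, the action, and the history up to $i$.
One may also move the join \eqref{eq:joint} into the algorithm, replacing
\eqref{eq:cbt} by
\begin{equation}
\label{eq:amended}
b_X^{i+1}=\Pi_{B(X)}\bigjoin\{\Pi_{R(X)}c_Y^{i+1}\mid Y\in T\}.
\end{equation}

\begin{theorem}
\label{thm:weak}
Allow weak memory variables in Definition~\ref{def:dec}. Then
$b_X=\Pi_{B(X)}b$ holds for every target $X$ after every possible execution,
both for CBT on locally decomposable problems and for the update
\eqref{eq:amended} on causally decomposable problems.
\end{theorem}

\begin{proof}
Soundness is proved as before. For completeness, use induction on $n$, the
case $n=0$ holding by definition. If all tables are exact at time $n-1$, then
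the predecessor row in the proof of Lemma~\ref{lem:witness} is the
restriction of a state in $b^{n-1}$. Its trajectory can thus be chosen to fit
all observables up to that time, and the extended trajectory is legal. Now
repeat the proof of Theorem~\ref{thm:main}, with $t$ a row of the join that
defines $b_X^n$, and with $U$ as in case (c) for CBT and as in case (b) for
\eqref{eq:amended}. Memory is used only to compare $\rho_1,\ldots,\rho_m$,
and these are now legal.
\end{proof}

The defined variables and state constraints of \citet{bg13} only add targets
and observables with closed beams. Both theorems apply to them, provided that
decomposability holds for the enlarged set of beams.

\section{Summary}

We have derived the completeness of causal belief tracking from two facts:
every local row is the end of a trajectory, and trajectories that agree on
the overlaps of closed sets can be spliced. In causally decomposable
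problems, the tables of CBT are jointly exact and solve belief tracking for
planning. Each table is exact when the covering beams are relevant. Without
that proviso a table can be inexact, and extending the join to the
projections of all the beams restores its exactness.

\begin{thebibliography}{7}

\bibitem[Albore et~al.(2009)]{albore09}
A.~Albore, H.~Palacios, and H.~Geffner.
A translation-based approach to contingent planning.
In \emph{Proc.\ IJCAI}, pages 1623--1628, 2009.

\bibitem[Amir and Russell(2003)]{amir03}
E.~Amir and S.~Russell.
Logical filtering.
In \emph{Proc.\ IJCAI}, pages 75--82, 2003.

\bibitem[Bonet and Geffner(2012)]{bg12}
B.~Bonet and H.~Geffner.
Width and complexity of belief tracking in non-deterministic conformant and
contingent planning.
In \emph{Proc.\ AAAI}, pages 1756--1762, 2012.

\bibitem[Bonet and Geffner(2013)]{bg13}
B.~Bonet and H.~Geffner.
Causal belief decomposition for planning with sensing: Completeness results
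and practical approximation.
In \emph{Proc.\ IJCAI}, 2013. arXiv:1909.13778.

\bibitem[Bonet and Geffner(2014)]{bg14}
B.~Bonet and H.~Geffner.
Belief tracking for planning with sensing: Width, complexity and
approximations.
\emph{JAIR}, 50:923--970, 2014.

\bibitem[Bonet and Geffner(2016)]{bg16}
B.~Bonet and H.~Geffner.
Factored probabilistic belief tracking.
In \emph{Proc.\ IJCAI}, 2016. arXiv:1909.13779.

\bibitem[Palacios and Geffner(2009)]{palacios09}
H.~Palacios and H.~Geffner.
Compiling uncertainty away in conformant planning problems with bounded
width.
\emph{JAIR}, 35:623--675, 2009.

\end{thebibliography}

\end{document}
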